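# Trading Guesses for Iterations in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by evaluating one policy after another. For $n$ states and $k$ actions, Kalyanakrishnan, Misra, and Gopalan (2016) showed that starting from the best of $k^{n/2}$ random guesses leaves $O(k^{n/2})$ iterations in expectation. Their analysis charges the same for a guess as for an iteration. However, guesses can be evaluated simultaneously, whereas iterations cannot. We therefore ask how few iterations suffice if each of them may evaluate many policies. It is easy to finish in $n+1$ rounds with $O(k^{n/2})$ evaluations. For constant $k$ and exponentially smaller budgets, we know of no earlier strong bound that improves on the $2^{O(\sqrt n)}$ steps of sequential Random-Facet methods.

We show that every exponential budget, however small its exponent, buys polynomially many rounds. For each $\varepsilon\in(0,1]$, an optimal policy can be found in $n^{O(1/\varepsilon)}$ expected rounds of at most $k^{\varepsilon n}$ evaluations each. The number of rounds is bounded independently of $k$, the discount factor, and the size of the numbers in the MDP. Our main procedure, Guess-and-Race, achieves the finer bound $(2+\varepsilon^2 n\ln k)^{O(1/\varepsilon)}$ for $\varepsilon\geqslant 120/n$. For constant $k$, this trade-off runs from the Random-Facet regime to polynomial parallel time. It also holds for acyclic unique sink orientations and turn-based stochastic games.

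## 1 Introduction

A Markov Decision Problem (MDP) $(S,A,R,T,\gamma)$ describes a controlled random process (Puterman 1994). It has $n\geqslant2$ states, forming the set $S$, and $k\geqslant2$ actions, forming the set $A$. Playing $a$ in $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. Rewards are discounted by $\gamma\in[0,1)$. The values and action values of a *policy* $\pi:S\to A$ are determined by

$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s').$$

Computing them is called *evaluating* $\pi$, and takes $\mathrm{poly}(n,k)$ arithmetic operations. The planning problem is to find an *optimal* policy, which maximises the value of every state. We seek *strong* bounds for this problem, meaning bounds in $n$ and $k$ alone.

Policy Iteration (PI) (Howard 1960) alternates between evaluating a policy and switching to better actions. Kalyanakrishnan, Misra, and Gopalan (2016) proposed two ways to randomise it. Their Guess-and-Max procedure evaluates $\lceil k^{n/2}\rceil$ random policies and starts PI from the best, for $O(k^{n/2})$ expected evaluations in all. Their Randomised Simple PI (RSPI) finds an optimal policy in at most $(2+\ln(k-1))^n$ expected evaluations.

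Judged by the number of evaluations, Guess-and-Max is inferior to the subexponential methods reviewed in Section 2. Yet it has a property that they lack: none of its guesses has to wait for another. To measure what this property is worth, we let an algorithm proceed in *rounds*. In each round it evaluates a batch of policies, chosen in the light of earlier rounds. Its *width* is the largest size of a batch. PI has width one, and exhaustive search has one round. *How much width is needed to bring the number of rounds down to a polynomial? More generally, at what rate can guesses be exchanged for iterations?* We give two results.

1. We introduce **Guess-and-Race**, which guesses throughout a recursive search, and not only at its start. For $120/n\leqslant\varepsilon\leqslant1$, it solves every MDP with width at most $k^{\varepsilon n}$ in an expected number of rounds bounded by
$$(2+\varepsilon^2n\ln k)^{O(1/\varepsilon)}.$$
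2. By combining this procedure with a classical reweighting scheme, we remove $k$ from the number of rounds. For all $n$, $k$ and $\varepsilon\in(0,1]$, width $k^{\varepsilon n}$ suffices for $n^{O(1/\varepsilon)}$ expected rounds.

All constants hidden by $O(\cdot)$ in these bounds are absolute. Our algorithms do little besides evaluating policies, so the second result gives $\mathrm{poly}(n,k)\cdot n^{O(1/\varepsilon)}$ expected parallel arithmetic steps on $k^{\varepsilon n}$ processors.

Section 2 reviews earlier work and proves two elementary bounds that frame the question. Sections 3 and 4 establish the two results above. Section 5 concludes with what remains open.

## 2 Planning Algorithms and their Parallelism

We identify a policy $\pi$ with its set of $n$ state-action *pairs* $(s,\pi(s))$. A pair $e=(s,a)$ is *improving* for $\pi$ if $Q^\pi(s,a)>V^\pi(s)$. We write $\pi[e]$ for the result of switching $\pi$ to $a$ at $s$. Like Guess-and-Max, we compare policies through

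$$V(\pi)\stackrel{\text{def}}{=}\sum_{s\in S}V^\pi(s).$$

A set $G\subseteq S\times A$ that contains a policy defines a smaller MDP, in which only the pairs of $G$ are available. We need just one classical result about such MDPs.

**Theorem 1** (Policy improvement (Howard 1960; Puterman 1994)). *Let $\pi\subseteq G$ be a policy.*

1. *If $e$ is improving for $\pi$, then $V(\pi[e])>V(\pi)$.*
2. *If no pair of $G$ is improving for $\pi$, then $V^\pi(s)\geqslant V^{\pi'}(s)$ for all $s\in S$ and all policies $\pi'\subseteq G$.*

Let $f(G)$ be the maximum of $V(\pi)$ over policies $\pi\subseteq G$, with $f(G)=-\infty$ if there are none. A policy attaining this maximum is *$G$-optimal*. By Theorem 1, a policy in $G$ is $G$-optimal if and only if no pair of $G$ is improving for it. Applying the theorem to $G=\pi\cup\pi^\star$ gives the following.

**Corollary 2.** *If $\pi^\star$ is optimal and $\pi$ is not, then some pair of $\pi^\star\setminus\pi$ is improving for $\pi$.*

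### 2.1 Policy Iteration

Howard's PI is strongly polynomial when $\gamma$ is fixed (Ye 2011). In general it can take exponentially many iterations (Fearnley 2010), even with deterministic transitions (Zhong and Ye 2026). The strong upper bounds for RSPI and for the randomised variants studied by Taraviya and Kalyanakrishnan (2019) are exponential in $n$. All these algorithms have width one.

### 2.2 Linear Programming

Linear programming solves an MDP in time polynomial in its bit length. It is also the source of the subexponential strong bounds, through the Random-Facet algorithms of Kalai (1992) and of Matoušek, Sharir, and Welzl (1996). In our notation, the latter algorithm removes a random pair $e\in G\setminus\pi$ and recursively finds a $(G\setminus\{e\})$-optimal policy $\sigma$. If $e$ is improving for $\sigma$, it then solves $G$ recursively from $\sigma[e]$.

This method takes $e^{O(\sqrt{n\ln k})}$ expected steps (Zwick 2026), as does an earlier and more elaborate algorithm of Hansen and Zwick (2015). For $k=2$, the bound $e^{2\sqrt n}$ of Gärtner (2002) was recently improved to $e^{\sqrt{(2+o(1))n}}$ (Hansen and Zwick 2026). These algorithms are sequential: a recursive call starts from the output of its predecessor.

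Parallel linear programming has been studied mainly in low dimension. Alon and Megiddo (1994), building on the sampling methods of Clarkson (1995), obtain few rounds by solving small sampled subproblems exhaustively. This is effective when $k$ is much larger than $n$, and we use it in Section 4. When $k$ is constant, the sample is the whole MDP.

### 2.3 Guessing

Guess-and-Max is an instance of the warm start of Aldous (1983) for local search. Local search in rounds has been studied by Brânzei and Li (2022) and by Brânzei, Panageas, and Paparas (2026). The latter follow a warm start with a parallel search of balls. In an MDP, this idea is helped by the existence of short improving paths.

**Proposition 3.** *An optimal policy can be found in at most $n+1$ rounds, with $O(k^{n/2})$ evaluations in expectation.*

*Proof.* Evaluate $t=\lceil k^{n/2}\rceil$ independent uniformly random policies, and let $\pi$ be one with the largest $V$. Perform a breadth-first search from $\pi$ along single improving switches, evaluating one layer per round. By Corollary 2, an optimal policy lies within $n$ switches of $\pi$. Every other policy reached has a larger $V$ than $\pi$. By symmetry, a further random policy strictly beats all $t$ guesses with probability at most $1/(t+1)$. Hence the search evaluates at most $k^n/(t+1)$ policies in expectation. □

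This argument is confined to the exponent $1/2$, since making fewer guesses leaves more policies to be searched. In the other direction, a combination lock shows that smaller exponents must cost more rounds.

**Proposition 4.** *Consider an algorithm of width $t$ that accesses the MDP only through evaluations and always outputs an optimal policy. Let $b=\lceil\log_k(2nt)\rceil$. On a suitable random MDP, it uses at least $\lfloor(n-1)/b\rfloor$ rounds with probability at least $1/2$.*

*Proof.* Let $S=\{s_0,\dots,s_{n-1}\}$ and $\gamma=1/2$. Draw $a_1,\dots,a_{n-1}$ independently and uniformly from $A$. For $i\geqslant1$, the pair $(s_i,a_i)$ leads to $s_{i-1}$, and all other pairs lead to $s_0$. The only non-zero reward is $R(s_1,a_1)=1$. Let $p(\pi)$ be the largest $p$ such that $\pi(s_i)=a_i$ for $1\leqslant i\leqslant p$. Optimal policies have $p(\pi)=n-1$, and the evaluation of $\pi$ does not depend on $a_i$ for $i>p(\pi)+1$.

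Fix the algorithm's random bits, and regard its output as one extra round. For $j\leqslant(n-1)/b$, let $E_j$ be the event that round $j$ contains a policy with $p(\pi)\geqslant jb$. The actions $a_1,\dots,a_{(j-1)b}$ determine whether any of $E_1,\dots,E_{j-1}$ occurs. If none does, they also determine the batch of round $j$. So $E_j$ is the first of these events to occur with probability at most $tk^{-b}\leqslant1/(2n)$. With probability at least $1/2$, none occurs, and the claim follows. □

For $t=k^{\varepsilon n}$, with $\varepsilon$ fixed and $n$ large, this lower bound is at least $1/\varepsilon-1$.

## 3 Guess-and-Race

Random-Facet is subexponential because its second recursive call tends to have a smaller *hidden dimension*, which counts the states whose actions can still change. Its weakness is that this dimension sometimes falls only slightly. However, at any step, fewer than $g$ choices of the removed pair can lead to a fall smaller than $g$. If these choices were always avoided, second calls would nest only to depth $n/g$. For $g$ proportional to $n$, the recursion would then have polynomial size.

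We cannot recognise the bad choices, and a run of the entire recursion is very unlikely to avoid them all. We therefore let *each call* guess many sequences of removals, and keep the first to finish. Widths then multiply along a branch of the recursion, but successive calls reuse the same processors.

The removal step and the hidden dimension are due to Matoušek, Sharir, and Welzl (1996), and Lemma 8 below restates their argument (see also Gärtner 2002; Zwick 2026). Replicating a random process at intermediate depths recalls the recursive contraction of Karger and Stein (1996). Our increasing time limits follow the restart schedules of Luby, Sinclair, and Zuckerman (1993). What is new is the use of nested races to enforce large falls in the hidden dimension.

Fix an integer $L$ with $1\leqslant L\leqslant n$, and set

$$N=n(2+\ln(k-1)),\qquad \lambda=1+\left\lceil\frac{3N}{L^2}\right\rceil,\qquad C=25\lambda,\qquad r=8^{\lambda+1}.$$

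Note that $\lambda\geqslant2$. For a set $G$ containing a policy, let $d(G)=|G|-n$. This is the number of pairs available for removal. We group its possible values into stages.

**Definition 5** (Stages). *Let $q_d=0$ for $d\leqslant11\lambda$, and for $d>11\lambda$ let*

$$q_d\stackrel{\text{def}}{=}\frac1d\left(1+\frac2L\sqrt{n\min(n,d)}\right).$$

*Define $\mathrm{stage}(d)=\lceil(q_1+\dots+q_d)/\lambda\rceil$. For $d>11\lambda$, let $d^-$ be the largest integer whose stage is smaller than that of $d$.*

Thus $\mathrm{stage}(d)=0$ exactly when $d\leqslant11\lambda$, and $d^-$ is always at least $11\lambda$. We shall see that $q_d$ bounds the probability of a bad removal.

**Lemma 6.** *(1) $q_d\leqslant1/2$ for all $d$. (2) $\mathrm{stage}(n(k-1))\leqslant L$. (3) For $d>11\lambda$, $\sum_{i=d^-+1}^{d}q_i\leqslant\lambda+1/2$.*

*Proof.* (1) Since $N\geqslant2n$, every $d>11\lambda$ exceeds $11+66n/L^2$. Hence

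$$q_d\leqslant\frac1d+\frac2L\sqrt{\frac nd}<\frac1{11}+\frac2{\sqrt{66}}<\frac12.$$

(2) We have $1+\ln n\leqslant2\sqrt n\leqslant L+n/L$. Using also $L\leqslant n$, we get

$$\sum_{d=1}^{n(k-1)}\frac1d\leqslant1+\ln n+\ln(k-1)\leqslant L+\frac NL.$$

The remaining terms of the $q_d$ sum to at most

$$\frac2L\left(\sum_{d=1}^n\sqrt{\frac nd}+\sum_{d=n+1}^{n(k-1)}\frac nd\right)\leqslant\frac2L\bigl(2n+n\ln(k-1)\bigr)=\frac{2N}L.$$

The total is at most $L+3N/L\leqslant L\lambda$.

(3) Since $d^-+1$ and $d$ have the same stage, $\sum_{i=d^-+2}^dq_i<\lambda$. By (1), the one remaining term is at most $1/2$. □

The procedure takes a set $G$, a policy $\pi\subseteq G$, and an integer *budget* $u\geqslant0$. Copies run *in lockstep* if each round evaluates the union of their next batches.

> Procedure **Guess-and-Race**$(G,\pi,u)$
> **If** $\mathrm{stage}(d(G))=0$ **then**
> &emsp;Evaluate all policies in $G$ in one round.
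> &emsp;**Return** one for which no pair of $G$ is improving.
> **For** each integer $j$ with $\mathrm{stage}(d(G))\leqslant j\leqslant u$, in increasing order:
> &emsp;*Race $j$:* run $r$ independent copies of Trial$(G,\pi,j-1)$ in lockstep, for at most $C^j$ rounds.
> &emsp;**If** a copy returns a policy, stop all copies and **return** that policy.
> **Return** FAIL.

> Procedure **Trial**$(G,\pi,u)$
> $d\leftarrow d(G)$; $G_d\leftarrow G$.
> **For** $i=d,d-1,\dots,d^-+1$:
> &emsp;Draw $e_i$ uniformly from $G_i\setminus\pi$; $G_{i-1}\leftarrow G_i\setminus\{e_i\}$.
> $\sigma\leftarrow$ Guess-and-Race$(G_{d^-},\pi,u)$.
> **For** $i=d^-+1,\dots,d$:
> &emsp;**If** $\sigma\neq$ FAIL and $e_i$ is improving for $\sigma$ **then**
> &emsp;&emsp;$\sigma\leftarrow$ Guess-and-Race$(G_i,\sigma[e_i],u)$.
> **Return** $\sigma$.

The following guarantees hold for every outcome of the random choices.

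**Lemma 7.** *Guess-and-Race$(G,\pi,u)$ uses at most $2C^u$ rounds and has width at most $2^{11\lambda}r^u$. Any policy that it returns has been evaluated and is $G$-optimal.*

*Proof.* If $G$ has $k_s$ pairs at state $s$, then it contains $\prod_sk_s\leqslant\prod_s2^{k_s-1}=2^{d(G)}$ policies. This settles stage $0$. For positive stages we use induction on $u$; when $u=0$, the call fails at once. The races last at most $\sum_{j=1}^uC^j\leqslant2C^u$ rounds. At any time, each of $r$ trials is running at most one call, whose budget is at most $u-1$. This gives the bound on width.

Now consider a trial that does not fail. We claim that $\sigma$ is $G_{i-1}$-optimal just before $e_i$ is examined. This holds for $i=d^-+1$ by induction. If $e_i$ is not improving, then $\sigma$ is also $G_i$-optimal. Otherwise it is replaced by a policy that is $G_i$-optimal by induction. The final $\sigma$ is therefore $G$-optimal. Every value of $\sigma$ was returned by a recursive call, so it has already been evaluated, and the tests need no further rounds. □

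It remains to show that a budget of $2L$ is enough. For this we need some notions that are used only in the analysis.

A pair $e\in G$ is *critical* in $G$ if $f(G\setminus\{e\})<f(G)$. Critical pairs belong to every $G$-optimal policy, so there are at most $n$ of them. List them as $c_1,c_2,\dots$ in non-decreasing order of $f(G\setminus\{c_i\})$, breaking ties by a fixed order on $S\times A$. The *residue* of $c_i$ is $\rho(G,c_i)=n-i$.

Given $\pi\subseteq G$, a pair $e\in G$ is *forced* if $f(G\setminus\{e\})<V(\pi)$. The *hidden dimension* $h(G,\pi)$ is $n$ minus the number of forced pairs.

**Lemma 8.** *Let $\pi\subseteq G$ be a policy.*

1. *$0\leqslant h(G,\pi)\leqslant\min(n,d(G))$.*
2. *If $\pi\subseteq G'\subseteq G$, then $h(G',\pi)\leqslant h(G,\pi)$.*
3. *The critical pairs of $G$ outside $\pi$ have distinct residues, all in $\{0,\dots,h(G,\pi)-1\}$.*
4. *If $e\in G$ is improving for a $(G\setminus\{e\})$-optimal policy $\sigma$, then $e$ is critical in $G$ and $h(G,\sigma[e])\leqslant\rho(G,e)$.*

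*Proof.* A forced pair $e$ lies in $\pi$, since otherwise $\pi\subseteq G\setminus\{e\}$.

(1) It follows that at most $n$ pairs are forced. At least $n-d(G)$ states have only one pair in $G$, and all these pairs are forced.

(2) A pair $e$ that is forced for $(G,\pi)$ lies in $G'$, and $f(G'\setminus\{e\})\leqslant f(G\setminus\{e\})<V(\pi)$.

(3) Since $V(\pi)\leqslant f(G)$, forced pairs are critical. By the ordering, they are exactly $c_1,\dots,c_{n-h(G,\pi)}$. A critical pair outside $\pi$ must come later in the list.

(4) We have $f(G\setminus\{e\})=V(\sigma)<V(\sigma[e])\leqslant f(G)$. Thus $e=c_i$ for some $i$, and $c_1,\dots,c_i$ are all forced for $(G,\sigma[e])$. □

We measure the hidden dimension on a square-root scale. The steps of this scale are short when few pairs remain, which keeps the probability of a bad removal small.

**Definition 9** (Level and rank). *For $0\leqslant z\leqslant n$, let $\mathrm{level}(z)=\lceil L\sqrt{z/n}\,\rceil$. Define*

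$$\mathrm{rank}(G,\pi)\stackrel{\text{def}}{=}\mathrm{stage}(d(G))+\mathrm{level}(h(G,\pi)).$$

By Lemma 6(2), every rank is at most $2L$.

**Lemma 10.** *Let $\pi\subseteq G$ and $d(G)=i>11\lambda$. For each integer $\ell$, at most $iq_i$ of the $i$ pairs in $G\setminus\pi$ are critical in $G$ with a residue of level $\ell$.*

*Proof.* By Lemma 8, the residues of these pairs are distinct non-negative integers below $\min(n,i)$. If $z<z'$ are two of them, then $\sqrt{z'}-\sqrt z<\sqrt n/L$, because their levels agree. Hence

$$z'-z=(\sqrt{z'}-\sqrt z)(\sqrt{z'}+\sqrt z)<\frac2L\sqrt{n\min(n,i)}=iq_i-1.\qquad\square$$

The next lemma is the core of the analysis. It shows that the expected duration of a call is governed by its rank, although the procedure does not know the rank.

**Lemma 11.** *Let $x=\mathrm{rank}(G,\pi)$ and $u\geqslant x$. Then Guess-and-Race$(G,\pi,u)$ fails with probability at most $(2C)^{-(u-x+1)}$, and uses at most $3C^x$ rounds in expectation.*

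*Proof.* We use induction on $u$. The claim is immediate at stage $0$, which covers $u=0$. So let $d=d(G)$ have positive stage, and put $\ell=\mathrm{level}(h(G,\pi))$. Fix $j$ with $x\leqslant j\leqslant u$. Since $x\geqslant\mathrm{stage}(d)$, race $j$ is in the procedure's loop. Say that a trial of this race *wins* if, run by itself, it returns a policy within $C^j$ rounds. We first prove that

$$\mathbb P\{\text{a given trial of race } j \text{ wins}\}\geqslant4^{-\lambda-1}.\tag{1}$$

*Lucky sequences.* By parts (2) and (3) of Lemma 8, every critical pair of $G_i$ outside $\pi$ has a residue of level at most $\ell$. Call such a pair *bad for $G_i$* if this level equals $\ell$. Call the sequence $\mathbf e=(e_d,\dots,e_{d^-+1})$ *lucky* if no $e_i$ is bad for $G_i$. For $y\geqslant1$, let $Z_y(\mathbf e)$ count the indices $i$ for which $e_i$ is critical in $G_i$ with a residue of level $\ell-y$. These notions depend only on $G$, $\pi$ and $\mathbf e$, and not on the outcomes of recursive calls.

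Condition on a lucky sequence $\mathbf e$. The first call of the trial has a smaller stage than $d$. By Lemma 8(2), its rank is then at most $x-1\leqslant j-1$. By Lemma 7 and Lemma 8(4), a later call can occur only at an index counted by some $Z_y$, and its rank is then at most $x-y\leqslant j-y$.

Each call has budget $j-1<u$ and uses fresh randomness. By induction, whatever the preceding history, a call of rank at most $j-y$ fails with probability at most $(2C)^{-y}$ and takes at most $3C^{j-y}$ rounds in expectation. We apply the union bound to the failures, and Markov's inequality to the total number of rounds. Since $(2C)^{-y}+3C^{-y}\leqslant4C^{-y}$, this gives

$$\mathbb P\{\text{the trial does not win}\mid\mathbf e\}\leqslant4\left(C^{-1}+\sum_{y\geqslant1}Z_y(\mathbf e)\,C^{-y}\right).\tag{2}$$

*A change of measure.* Let $\nu$ be the distribution on lucky sequences obtained by drawing each $e_i$ uniformly from those pairs of $G_i\setminus\pi$ that are not bad for $G_i$. By Lemma 10 and Lemma 6(1), there are at least $i(1-q_i)\geqslant i/2$ such pairs. We have $1-q\geqslant4^{-q}$ for $0\leqslant q\leqslant1/2$. Together with Lemma 6(3), this shows that the true probability of each lucky sequence satisfies

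$$\mathbb P\{\mathbf e\}\geqslant\nu(\mathbf e)\prod_{i=d^-+1}^d(1-q_i)\geqslant4^{-\lambda-1/2}\,\nu(\mathbf e).\tag{3}$$

By Lemma 10 again, under $\nu$ the index $i$ is counted by $Z_y$ with probability at most $2q_i$. Hence $\mathbb E_\nu[Z_y]\leqslant2\lambda+1$ for every $y$. As $\sum_{y\geqslant1}C^{-y}=1/(C-1)$ and $\lambda\geqslant2$, the average under $\nu$ of the right side of (2) is at most

$$\frac{4(2\lambda+2)}{C-1}\leqslant\frac{12\lambda}{24\lambda}=\frac12.$$

Thus $\sum_{\mathbf e}\nu(\mathbf e)\,\mathbb P\{\text{the trial wins}\mid\mathbf e\}\geqslant1/2$, and (1) follows from (3).

*The races.* If race $j$ is run, then by (1) it produces no policy with probability at most

$$(1-4^{-\lambda-1})^r\leqslant\exp(-2^{\lambda+1})\leqslant e^{-4\lambda}\leqslant\frac1{50\lambda}=\frac1{2C}.$$

The call fails only if races $x,\dots,u$ all produce no policy, which proves the first claim. The races with $j\leqslant x$ take at most $2C^x$ rounds together. A race with $j>x$ is run with probability at most $(2C)^{-(j-x)}$. The expected number of rounds is therefore at most

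$$2C^x+\sum_{j>x}C^j(2C)^{-(j-x)}\leqslant3C^x.\qquad\square$$

Choosing $L$ now gives the trade-off.

**Theorem 12** (Guess-and-Race bound). *Let $120/n\leqslant\varepsilon\leqslant1$. There is a randomised algorithm of width at most $k^{\varepsilon n}$ that outputs an optimal policy after an expected number of rounds bounded by*

$$(2+\varepsilon^2n\ln k)^{O(1/\varepsilon)}.$$

*Proof.* Take $L=\lceil120/\varepsilon\rceil\leqslant n$ and any policy $\pi$. Repeat Guess-and-Race$(S\times A,\pi,2L)$ until it returns a policy, which is optimal by Lemma 7. By Lemma 11, each attempt fails with probability at most $1/(2C)\leqslant1/100$. By Lemma 7, the expected number of rounds is then at most $3C^{2L}$, and the width is at most

$$2^{11\lambda+6L(\lambda+1)}\leqslant2^{20L\lambda}\leqslant2^{40L+60N/L}\leqslant2^{40L}k^{\varepsilon n}.$$

The last step uses $2+\ln(k-1)\leqslant2\log_2k$, which holds for $k\geqslant2$.

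Splitting each round into at most $2^{40L+1}$ rounds reduces the width to at most $k^{\varepsilon n}$. The expected number of rounds becomes at most $6\cdot2^{40L}(25\lambda)^{2L}$. To finish, note that $L\leqslant121/\varepsilon$ and that $2\leqslant\lambda\leqslant2+3N/L^2\leqslant2+\varepsilon^2n\ln k$. □

The table lists some instances of the theorem for $k=2$ and large $n$.

| Evaluations per round | Expected number of rounds |
|---|---|
| $2^{c\sqrt n}$, for a constant $c\geqslant2$ | $2^{O(\sqrt n\,(\log c)/c)}$ |
| $2^{n^{\alpha}}$, for $1/2<\alpha<1$ | $2^{O(n^{1-\alpha}\log n)}$ |
| $2^{n/\log n}$ | $n^{O(\log n)}$ |
| $2^{\varepsilon n}$ | $n^{O(1/\varepsilon)}$ |

In the first row, the total work remains $2^{O(\sqrt n)}$, as for Random-Facet, while the coefficient of $\sqrt n$ in the number of rounds can be made arbitrarily small. The third row combines subexponential work with quasi-polynomially many rounds.

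No expensive computation is concealed between rounds. The active trials form a tree of depth at most $2L$, with at most $2r^{2L}$ nodes. After a round, results and failures pass up this tree, and new calls pass down it. A newly started race always descends to evaluations, because the first call of each trial has a budget at least as large as its stage. With one processor for each trial and each evaluation, a round therefore takes $\mathrm{poly}(n,k)$ parallel steps. Sharing $k^{\varepsilon n}$ processors among these tasks costs the same factor $2^{O(L)}$ that we paid in the proof.

## 4 Reweighted Guessing

For fixed $n$ and $\varepsilon$, the bound of Theorem 12 grows polylogarithmically with $k$. However, once $k^\varepsilon$ is well above $n^2$, the approach of Clarkson (1995) and of Alon and Megiddo (1994) fits within the permitted width. The algorithm below is their method with parameters chosen for our setting, and we include its analysis for completeness.

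Let $\kappa=\lceil3k^{\varepsilon/2}\rceil$ and $m=2n^2\kappa$. The weight $w(I)$ of a set $I$ of pairs is the sum of the weights of its members.

> Algorithm **Reweighted Guessing**
> Fix a policy $\pi_0$, and give every pair weight $1$.
> **Repeat**
> &emsp;Draw $m$ pairs independently, with probabilities proportional to their weights.
> &emsp;Let $G$ consist of these pairs and those of $\pi_0$.
> &emsp;Evaluate all policies in $G$ in one round, and let $\sigma$ be $G$-optimal.
> &emsp;Let $I\subseteq S\times A$ be the set of improving pairs for $\sigma$.
> &emsp;**If** $I=\varnothing$ **then return** $\sigma$.
> &emsp;**If** $w(I)\leqslant w(S\times A)/(n\kappa)$ **then** multiply the weight of each pair in $I$ by $\kappa$.

**Lemma 13.** *Let $0<\varepsilon\leqslant1$ and $k^{\varepsilon/2}\geqslant12n$. Then Reweighted Guessing has width at most $k^{\varepsilon n}$, and returns an optimal policy within $8n/\varepsilon+2$ rounds in expectation.*

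*Proof.* We have $\kappa\leqslant4k^{\varepsilon/2}$. By the inequality of arithmetic and geometric means, the number of policies in $G$ is at most

$$(|G|/n)^n\leqslant(1+2n\kappa)^n\leqslant(12nk^{\varepsilon/2})^n\leqslant k^{\varepsilon n}.$$

Fix the weights at the start of a round, and imagine drawing one extra pair. If it lies in $I$, then deleting it from the list of $m+1$ draws lowers the value of $f$ on the union of that list with $\pi_0$. At most $n$ positions of the list have this property. Indeed, each such position holds a pair that occurs only once in the list and belongs to a fixed optimal policy of the union. By symmetry,

$$\mathbb E\left[\frac{w(I)}{w(S\times A)}\right]\leqslant\frac n{m+1}<\frac1{2n\kappa}.$$

By Markov's inequality, each round returns a policy or updates the weights with probability at least $1/2$.

An update multiplies the total weight by at most $1+1/n$. By Corollary 2, it multiplies by $\kappa$ the weight of some pair of a fixed optimal policy $\pi^\star$. After $U$ updates, one of the $n$ pairs of $\pi^\star$ has weight at least $\kappa^{U/n}$, and so

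$$\kappa^{U/n}\leqslant nk\exp(U/n).$$

Since $\kappa\geqslant3k^{\varepsilon/2}$ and $n\leqslant k$, we obtain $k^{\varepsilon U/(2n)}\leqslant k^2$. Hence there are at most $4n/\varepsilon$ updates, and the claim follows. □

The two algorithms cover complementary ranges of $k$, and together they answer our first question.

**Theorem 14** (Polynomially many rounds). *For all $n,k\geqslant2$ and $0<\varepsilon\leqslant1$, there is a randomised algorithm of width at most $k^{\varepsilon n}$ that outputs an optimal policy after $n^{O(1/\varepsilon)}$ rounds in expectation.*

*Proof.* If $k^{\varepsilon/2}\geqslant12n$, apply Lemma 13. Otherwise $\varepsilon\ln k<2\ln(12n)$. If also $\varepsilon\geqslant120/n$, apply Theorem 12, whose base is now at most $2+2n\ln(12n)=n^{O(1)}$.

In the remaining case, $n<120/\varepsilon$. Here we run RSPI (Kalyanakrishnan, Misra, and Gopalan 2016, Theorem 12), which has width one. Its expected number of rounds is at most

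$$(2+\ln k)^n\leqslant\bigl(2n\ln(12n)\bigr)^n\left(1+\frac1{\varepsilon n}\right)^n\leqslant n^{O(n)}\exp(1/\varepsilon)=n^{O(1/\varepsilon)}.\qquad\square$$

The algorithms behind Theorems 12 and 14 only ask which pairs are improving, and never compare the values of two policies. Their analysis needs a function $V$ that increases under improving switches, and that is maximised within $G$ by any policy with no improving pair in $G$. A topological ordering of an acyclic unique sink orientation of the grid $A^n$ is such a function. Both theorems therefore hold for these orientations, with vertex queries in place of evaluations.

The theorems likewise hold for discounted turn-based stochastic games. There $n$ counts the states of one player, and a strategy is evaluated against a best response (see Zwick 2026). Such an evaluation is a linear program. Hence, for each fixed $\varepsilon>0$, games with two actions per state can be solved in expected polynomial time on $2^{\varepsilon n}$ processors.

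## 5 Conclusion

We have treated the guesses of Guess-and-Max as a parallel resource, and shown that they can replace almost all the iterations of PI. With $k^{\varepsilon n}$ evaluations per round, $n^{O(1/\varepsilon)}$ rounds suffice for every MDP. For constant $k$, subexponential width already gives quasi-polynomially many rounds. Our constants are large, and the total work is no smaller than that of the best sequential methods.

We have not shown that the trade-off is optimal. For fixed $\varepsilon$, Proposition 4 requires only about $1/\varepsilon$ rounds. For acyclic unique sink orientations, a bound of $(n/\varepsilon)^{O(1)}$ rounds for all $\varepsilon$ is impossible, since every randomised algorithm needs $n^{\Omega(\log n)}$ queries in total (Baligács, Disser, and Mosis 2026). It remains open whether, for every fixed $\varepsilon$, the number of rounds can be made independent of $n$ with only polynomial work per evaluation.
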